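# Optimal Quantum Algorithms for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many quantum queries are needed to compute the parameters of a least-squares fit in classical form. The design matrix is $N\times d$, may be dense, has balanced rows and condition number $\kappa$, and is read one entry at a time. For large $N$, finding every parameter to within $\epsilon$ takes
$$\Theta\left(\min\left\{\frac{d\kappa^2}{\epsilon},\ \frac{\sqrt d\,\kappa^3}{\epsilon^2}\right\}\right)$$
queries. Wang's algorithm for this problem uses $\tilde O(d^{2.5}\kappa^3/\min\{\epsilon,1/d\}^2)$ queries, and the accompanying lower bound is $\Omega(\kappa/\log\kappa)$. Our upper bound holds for every $N$ and needs neither a balanced response vector nor a good fit. We also show that estimating the quality of the fit takes $\Theta(\sqrt d\,\kappa/\epsilon)$ queries, which answers a question of Wang. For balanced response vectors, both bounds are attained up to logarithmic factors by gate-efficient circuits that use no quantum random access memory outside the input oracles.

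## I. Introduction

*Linear regression* summarizes $N$ observations by $d$ numbers. Given a *design matrix* $X\in\mathbb R^{N\times d}$ and a *response vector* $y\in\mathbb R^N$, the method of *least squares* selects the vector $\hat\beta$ that minimizes $\|X\beta-y\|$. When $N$ is enormous, one would like to learn $\hat\beta$ at a cost that barely depends on $N$.

Wiebe, Braun and Lloyd [2] gave a quantum algorithm that encodes $\hat\beta$ in a quantum state, and Chakraborty, Gilyén and Jeffery [3] gave much faster ones. Wang [1] asked for the numbers themselves. In that problem, called LR-P, the entries of $X$ and $y$ are supplied by oracles, the singular values of $X$ lie in $[1/\kappa,1]$, no data point is much larger than average, and each parameter must be found to within $\epsilon$. The main theorem of Ref. [1] solves LR-P with $\tilde O(d^{2.5}\kappa^3/\delta^2)$ queries, where $\delta=\min\{\epsilon,1/d\}$. The same paper proves a lower bound of $\Omega(\kappa/\log\kappa)$. It also estimates the quality of the fit with $\tilde O(d^{1.5}\kappa/\epsilon)$ queries, and asks whether that task needs a polynomial dependence on $\kappa$.

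Later tools improve on this. The standard block encoding of $X$, singular value transformation [4], and the tomography algorithm of van Apeldoorn, Cornelissen, Gilyén and Nannicini (ACGN) [5] together solve LR-P with $\tilde O(\min\{d^{1.5}\kappa^2/\epsilon,\ d\kappa^3/\epsilon^2\})$ queries. Recently Bravo-Prieto, Harrow and Kothari (BHK) [7], sharpening a result of Low [6], showed that an $s$-sparse matrix can be block encoded at constant normalization with about $\sqrt s$ queries (see also Ref. [8]). A dense design matrix has $s=N$, so their theorem does not apply usefully as stated, although their method can be adapted.

Other work concerns neighboring problems. Row sampling gives classical solutions with a relative-error guarantee on the residual [10–13], at a cost that grows as $\sqrt N$. Lower bounds are known for preparing the solution state of a sparse linear system [7, 9], for norm-constrained regression [14], and for expectation values of solutions [15]. To our knowledge, the complexity of LR-P itself has remained open.

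In this paper we show that LR-P has query complexity $\Theta(\min\{d\kappa^2/\epsilon,\sqrt d\kappa^3/\epsilon^2\})$ once $N$ exceeds a polynomial in the other parameters. For $\epsilon\le1/d$, this improves the main theorem of Ref. [1] by a factor of $d^{1.5}\kappa/\epsilon$. For constant $\kappa$ and $\epsilon$, it replaces $d^{4.5}$ by $\sqrt d$. Two promises made in Ref. [1], that $y$ is balanced and that the fit is good, turn out to be unnecessary, and we find the exact dependence on the balance of $X$. We obtain tight bounds for Euclidean error and for the quality of the fit as well.

Our query-optimal algorithms use neither a linear-system solver nor tomography. They generate a narrow wave packet centered at $\hat\beta$, like the pointer in von Neumann's model of measurement, and measure its position once. The packet has compact support, so all $d$ coordinates are accurate at the same time and no union bound is needed. We bound the cost of generating it with the state conversion theorem of Lee, Mittal, Reichardt, Špalek and Szegedy [16]. The main step is Lemma 2, which applies to any vector-valued function of the input.

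That theorem does not bound the number of gates, so we also give gate-efficient algorithms. Here we adapt the enlarged linear system of BHK to rectangular matrices, and read out the answer by ACGN's version of Jordan's algorithm [19]. These two ideas already give our query upper bound for balanced $y$, up to logarithmic factors. ACGN assume a memory-access gate, which we avoid by running many copies of a subroutine in step and serving them with the parallel look-up circuit of Beals et al. [20].

Section II fixes the notation and the problems. Section III develops the state generation method, and Sections IV and V apply it to the parameters and to the quality of the fit. Section VI gives the gate-efficient algorithms. Section VII proves the lower bounds, and Section VIII lists open questions.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The pseudoinverse of $X$ is $X^+$, and its $i$th row is $x_i^T$. The notation $\tilde O(Q)$ hides a factor polylogarithmic in $Q$. As in Ref. [1], balance is measured by
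$$\sigma(X)=\frac{\sqrt N\max_i\|x_i\|}{\|X\|_F},\qquad \rho(y)=\frac{\sqrt N\|y\|_\infty}{\|y\|}.$$
Both quantities are at least $1$.

### B. Linear Regression

Fix $\kappa,\sigma\ge1$ and put $\mu=\sigma\sqrt d$. We call $(X,y)$ *admissible* if all $d$ singular values of $X$ lie in $[1/\kappa,1]$, $\sigma(X)\le\sigma$, and $\|y\|=1$. The parameters, fitted values, residual and quality of the fit are
$$\hat\beta=X^+y,\qquad \hat y=X\hat\beta,\qquad r=y-\hat y,\qquad \tau=\|\hat y\|^2=\hat y^Ty .$$
Let $G=X^TX$. Then $X^+=G^{-1}X^T$ and $X^Tr=0$. Admissibility gives $\|X\|_F^2\le d$ and
$$\|x_i\|\le\frac{\mu}{\sqrt N},\quad \|X^+\|\le\kappa,\quad \|G^{-1}\|\le\kappa^2,\quad \|\hat\beta\|\le\kappa,\quad \|r\|\le1. \tag{1}$$

We need exact formulas for the change in $\hat\beta$ and $\tau$ between two data sets. The first is classical [18]. Primes mark quantities that belong to the second data set.

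**Lemma 1.** *Let $z=(X,y)$ and $z'=(X',y')$ be admissible, and let $E=X-X'$. Then*
$$\hat\beta-\hat\beta'=G^{-1}X^T(y-y')-X^+E\hat\beta'+G^{-1}E^Tr'. \tag{2}$$
*Moreover, $\tau-\tau'=\Phi(z,z')-\Phi(z',z)$, where*
$$\Phi(z,z')=\hat\beta^TX^T(y-y')+r^TE\hat\beta'. \tag{3}$$

*Proof.* We have $y'=X\hat\beta'-E\hat\beta'+r'$ and $X^Tr'=E^Tr'$. Hence $X^+y'=\hat\beta'-X^+E\hat\beta'+G^{-1}E^Tr'$. Adding $X^+(y-y')$ gives Eq. (2).

Since $r^TX=0$, we have $r^TE\hat\beta'=-(y-\hat y)^T\hat y'$. So $\Phi(z,z')=\tau-\hat y^Ty'-y^T\hat y'+\hat y^T\hat y'$. This is $\tau$ plus an expression symmetric in $z$ and $z'$. ∎

### C. Problem Statement

The data are available through the oracles
$$\mathcal P_x:|i,j,c\rangle\mapsto|i,j,c\oplus x_{i,j}\rangle,\qquad \mathcal P_y:|i,c\rangle\mapsto|i,c\oplus y_i\rangle .$$
As in Ref. [1], an oracle returns a bit string that names the entry exactly. The entries therefore come from a finite set, and none of our constants depends on this set. The numbers $N,d,\kappa,\sigma,\epsilon$ are known.

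**Problem 1 (LR-P).** *Given an admissible $(X,y)$ and $0<\epsilon\le\kappa$, output $\beta\in\mathbb R^d$ such that $\|\beta-\hat\beta\|_\infty\le\epsilon$ with probability at least $2/3$.*

**Problem 2 (LR-Q).** *Given an admissible $(X,y)$ and $0<\epsilon\le1$, output a number within $\epsilon$ of $\tau$ with probability at least $2/3$.*

For larger $\epsilon$, zero is a valid answer. The problems of Ref. [1] are the special case $\sigma=O(1)$, $\rho(y)=O(1)$, $\tau=\Omega(1)$, with suggested thresholds $100$, $100$ and $2/3$. Our lower bounds hold under these extra promises. Throughout, we put
$$T=\frac{\sigma\sqrt d\,\kappa^2}{\epsilon}\,\min\Big\{\sqrt d,\ \frac\kappa\epsilon\Big\}. \tag{4}$$

An algorithm with query bound $Q$ is *gate-efficient* if it uses $Q\cdot\operatorname{poly}(\log(QN))$ two-qubit gates. We follow Ref. [1] in charging polylogarithmically many gates for arithmetic on an entry and for a rotation controlled by it. A vector may be output as the list of its nonzero coordinates, which matters when $T<d$.

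## III. State Generation

Let $\mathcal Z$ be a finite set of input strings, with positions indexed by $e$. A *kernel* $F$ assigns a real matrix $F(z,z')$ of fixed shape to each pair of inputs. A *factorization* of $F$ consists of a finite-dimensional real space $\mathcal H=\bigoplus_e\mathcal H_e$ and linear maps $U_z,V_z$ into $\mathcal H$ such that
$$F(z,z')=U_z^T\Delta_{zz'}V_{z'}\qquad\text{for all }z,z'.$$
Here $\Delta_{zz'}$ projects onto the summands $\mathcal H_e$ with $z_e\ne z'_e$. Let $\gamma(F)$ be the infimum of $\max_z\|U_z\|\cdot\max_z\|V_z\|$ over all factorizations. This is the filtered $\gamma_2$ norm of Ref. [16], in the matrix-valued form of Belovs [17], with real factorizations. It has three elementary properties.

- **(P1)** $\gamma(cF)=|c|\gamma(F)$ and $\gamma(F_1+F_2)\le\gamma(F_1)+\gamma(F_2)$. For the inequality, rescale each factorization so that its two maxima are equal, and stack the two factorizations.
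- **(P2)** The kernel $A_z\,(F(z,z')\otimes I)\,B_{z'}$ has $\gamma$ at most $\max_z\|A_z\|\cdot\gamma(F)\cdot\max_z\|B_z\|$. To see this, use the maps $(U_z\otimes I)A_z^T$ and $(V_z\otimes I)B_z$.
- **(P3)** The kernel $F(z',z)^T$ has the same $\gamma$ as $F$. To see this, exchange $U$ and $V$.

**Theorem 1** (Theorem 4.1 of Ref. [16], at constant error). *Let $(\psi_z)_{z\in\mathcal Z}$ be real unit vectors, and suppose that the scalar kernel $1-\langle\psi_z,\psi_{z'}\rangle$ has $\gamma\le W$. Then a quantum algorithm making $O(1+W)$ queries to $z$ outputs a state within trace distance $1/10$ of $\psi_z$.*

The next lemma turns a factorization of the differences of a function into an algorithm for estimating that function.

**Lemma 2.** *Let $f:\mathcal Z\to\mathbb R^m$ satisfy $\|f(z)\|\le B$ for all $z$, and suppose that the column-vector kernel $f(z)-f(z')$ has $\gamma\le L$. Then a quantum algorithm making*
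$$O\Big(1+\frac L\epsilon\min\Big\{\sqrt m,\ \frac B\epsilon\Big\}\Big)$$
*queries outputs $\tilde f$ such that $\|\tilde f-f(z)\|_\infty\le\epsilon$ with probability at least $9/10$.*

*Proof.* Rescale a fixed smooth bump function to obtain a real $\phi$ that is supported in $[-\epsilon/2,\epsilon/2]$ and has unit norm in $L^2(\mathbb R)$. Its derivatives satisfy $\|\dot\phi\|=O(1/\epsilon)$ and $\|\ddot\phi\|=O(1/\epsilon^2)$. Write $\phi_a(u)=\phi(u-a)$, and define
$$\Psi_z^s=\bigotimes_{j=1}^m\phi_{sf_j(z)}\in L^2(\mathbb R^m),\qquad 0\le s\le1 .$$

Partition $\mathbb R^m$ into cubes of side $\epsilon$. Given $\Psi_z^1$, measure which cube contains the position and output its center. Every cube that can occur meets the support of $\Psi_z^1$, so the output is within $\epsilon$ of $f(z)$ in every coordinate. The states $\Psi^1_z$ span a finite-dimensional space, on which this measurement is a POVM with finitely many outcomes. By Theorem 1, it suffices to prove
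$$\gamma\big(1-\langle\Psi_z^1,\Psi_{z'}^1\rangle\big)=O\big(L\min\{\sqrt m/\epsilon,\ B/\epsilon^2\}\big). \tag{5}$$

We will differentiate in $s$. Integration by parts gives $\langle\phi_a,\dot\phi_b\rangle=-\langle\dot\phi_a,\phi_b\rangle$. In particular $\phi\perp\dot\phi$, and
$$-\frac{d}{ds}\langle\phi_{sa},\phi_{sb}\rangle=(a-b)\langle\dot\phi_{sa},\phi_{sb}\rangle. \tag{6}$$
We rewrite the right side so that coordinates near zero contribute little. Define
$$\Lambda v=\langle\phi,v\rangle\dot\phi+\langle\dot\phi,v\rangle\phi,\qquad \chi_a=\tfrac12\big(\dot\phi_a-\Lambda\phi_a\big).$$
The operator $\Lambda$ is symmetric, so its contributions cancel in the identity
$$\langle\chi_a,\phi_b\rangle-\langle\phi_a,\chi_b\rangle=\langle\dot\phi_a,\phi_b\rangle. \tag{7}$$
Since $\phi\perp\dot\phi$, we have $\|\Lambda\|=\|\dot\phi\|$ and $\Lambda\phi=\dot\phi$. The first fact gives $\|\chi_a\|\le\|\dot\phi\|$. The second gives $2\chi_a=(\dot\phi_a-\dot\phi)-\Lambda(\phi_a-\phi)$. As $\|\phi_a-\phi\|\le|a|\|\dot\phi\|$ and $\|\dot\phi_a-\dot\phi\|\le|a|\|\ddot\phi\|$, we conclude that
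$$\|\chi_a\|=O\big(\min\{1/\epsilon,\ |a|/\epsilon^2\}\big). \tag{8}$$

Let $\Xi^s_{z,j}$ be $\Psi_z^s$ with its $j$th factor replaced by $\chi_{sf_j(z)}$, and let $\Xi_z^s=\sum_j|j\rangle\otimes\Xi^s_{z,j}$. By Eq. (8),
$$\|\Xi_z^s\|^2=\sum_j\|\chi_{sf_j(z)}\|^2=O\big(\min\{m/\epsilon^2,\ B^2/\epsilon^4\}\big). \tag{9}$$
Define the scalar kernel
$$F_s(z,z')=\sum_j\big(f_j(z)-f_j(z')\big)\langle\Xi^s_{z,j},\Psi^s_{z'}\rangle=(\Xi_z^s)^T\big((f(z)-f(z'))\otimes I\big)\Psi^s_{z'} .$$
For fixed $s$, the vectors $\Xi^s_{z,j}$ and $\Psi^s_z$ span a finite-dimensional space. So (P2) gives $\gamma(F_s)\le L\max_z\|\Xi^s_z\|$.

The product rule, with Eqs. (6) and (7), shows that $-\frac d{ds}\langle\Psi_z^s,\Psi_{z'}^s\rangle=F_s(z,z')+F_s(z',z)$. The state $\Psi_z^0$ does not depend on $z$, and therefore
$$1-\langle\Psi_z^1,\Psi_{z'}^1\rangle=\int_0^1\big(F_s(z,z')+F_s(z',z)\big)\,ds .$$
The scalar kernels with finite $\gamma$ form a finite-dimensional space on which $\gamma$ is a seminorm, so the triangle inequality applies to this integral. Eq. (5) now follows from (P3) and Eq. (9). ∎

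## IV. Finding the Least-Squares Fit

In this section and the next, $\mathcal Z$ is the set of admissible data sets. Its positions are the pairs $(i,j)$ for $X$ and the indices $i$ for $y$.

Define isometries $R:\mathbb R^N\to\mathbb R^{Nd}$ and $C:\mathbb R^d\to\mathbb R^{Nd}$, and a diagonal matrix $D$, by
$$R|i\rangle=\frac1{\sqrt d}\sum_j|i,j\rangle,\qquad C|j\rangle=\frac1{\sqrt N}\sum_i|i,j\rangle,\qquad D|i,j\rangle=\frac{\sqrt N x_{i,j}}{\sigma}|i,j\rangle .$$
The columns of $DR$ are orthogonal, with squared norms $N\|x_i\|^2/\mu^2$. The columns of $DC$ are orthogonal, with squared norms $\sigma^{-2}\sum_ix_{i,j}^2$. By Eq. (1) and $\|X\|\le1$,
$$X=\mu R^TDC,\qquad\|DR\|\le1,\qquad\|DC\|\le1,\qquad\|D\|\le\mu. \tag{10}$$

**Lemma 3.** *Each of the kernels $X-X'$, $(X-X')^T$ and $X^T(y-y')$ has $\gamma\le2\mu$.*

*Proof.* Let $\Delta$ project $\mathbb R^{Nd}$ onto the positions where $X$ and $X'$ differ. All of $D,D',\Delta$ are diagonal, so $D-D'=D\Delta-\Delta D'$. Hence
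$$X-X'=\mu\,(DR)^T\Delta\,C-\mu\,R^T\Delta\,(D'C).$$
Each term is a factorization of value at most $\mu$, by Eq. (10). This proves the first bound, and (P3) gives the second.

Now let $\Delta$ project $\mathbb R^N$ onto the positions where $y$ and $y'$ differ. Let $Y=\operatorname{diag}(y)$, and let $\mathbf 1$ be the all-ones vector. Then $y-y'=Y\Delta\mathbf 1-\Delta y'$, so
$$X^T(y-y')=(YX)^T\Delta\,\mathbf 1-X^T\Delta\,y'.$$
We have $\|YX\|^2\le\sum_iy_i^2\|x_i\|^2\le\mu^2/N$ and $\|\mathbf 1\|=\sqrt N$. So the first term has $\gamma\le\mu$. The second has $\gamma\le1\le\mu$. ∎

We can now prove the main upper bound.

**Theorem 2.** *LR-P can be solved with*
$$O(T)=O\left(\sigma\min\left\{\frac{d\kappa^2}{\epsilon},\ \frac{\sqrt d\,\kappa^3}{\epsilon^2}\right\}\right)$$
*uses of $\mathcal P_x$ and $\mathcal P_y$. The stronger guarantee $\|\beta-\hat\beta\|\le\epsilon$ can be met with $O(\sigma d^{1.5}\kappa^2/\epsilon)$ uses.*

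*Proof.* **Algorithm and correctness:** Apply Lemma 2 to $f(X,y)=\hat\beta$, with $m=d$ and $B=\kappa$. For the Euclidean guarantee, replace $\epsilon$ by $\epsilon/\sqrt d$.

**Complexity:** Each term of Eq. (2) is a kernel from Lemma 3, multiplied on the left by a matrix that depends only on $z$, and possibly on the right by a vector that depends only on $z'$. By (P1), (P2) and Eq. (1),
$$\gamma(\hat\beta-\hat\beta')\le\kappa^2\cdot2\mu+\kappa\cdot2\mu\cdot\kappa+\kappa^2\cdot2\mu\cdot1=6\mu\kappa^2 .$$
Lemma 2 with $L=6\mu\kappa^2$ gives both bounds, since $T\ge1$. ∎

Taking $m=1$ in the same proof shows that a single parameter can be estimated with $O(\sigma\sqrt d\kappa^2/\epsilon)$ queries.

## V. Estimating the Quality of the Fit

The matrix $G^{-1}$ does not appear in Eq. (3), and this saves a factor of $\kappa$.

**Theorem 3.** *LR-Q can be solved with $O(\sigma\sqrt d\,\kappa/\epsilon)$ uses of $\mathcal P_x$ and $\mathcal P_y$.*

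*Proof.* By Lemma 3, (P2) and Eq. (1), each term of Eq. (3) has $\gamma\le2\mu\kappa$. Lemma 1, (P1) and (P3) then give $\gamma(\tau-\tau')\le8\mu\kappa$. Apply Lemma 2 to $f=\tau$ with $m=B=1$. ∎

## VI. Gate-Efficient Algorithms

We say that a circuit *encodes* a matrix $A$ if $A$, padded with zeros, is the block of the circuit in which all ancillas start and end in $|0\rangle$. A vector is a matrix with one column. Encodings of products, adjoints and averages are obtained in the standard way [4]. Errors are measured in spectral norm. We use two known results.

**Theorem 4** ([4, 23]). *Let a circuit $U$ encode $A$, and let $0<\zeta\le1/2$.*

*(a) Suppose that $A$ has singular value decomposition $\sum_ks_ku_kv_k^\dagger$ with all $s_k\ge\lambda$, where $\zeta\le\lambda\le1/2$. Then each of $\lambda A^+/2$ and $\sum_kv_ku_k^\dagger$ can be encoded within error $\zeta$ by $O(\lambda^{-1}\log(1/\zeta))$ controlled uses of $U$ and $U^\dagger$.*

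*(b) If $A$ is Hermitian and $|\theta|\le1$, then $e^{i\theta A}$ can be encoded within error $\zeta$ by $O(\log(1/\zeta))$ such uses.*

*The additional gates act on ancillas, and their number per use is linear in the number of ancillas.*

**Theorem 5** ([20]). *Consider a quantum table $|k_1,\dots,k_m\rangle$ with $b$-bit cells. Then $P$ simultaneous look-ups $|l,c\rangle\mapsto|l,c\oplus k_l\rangle$, each on its own pair of registers, can be performed with $(P+m)\operatorname{poly}(b,\log(P+m))$ two-qubit gates in total.*

We first encode the design matrix. The idea of inverting a larger matrix, with one separately normalized variable per entry, is due to BHK [7].

**Lemma 4.** *For admissible data and $0<\zeta\le1/2$, a gate-efficient circuit making $O(\mu\log(\mu/\zeta))$ uses of $\mathcal P_x$ encodes an $N\times d$ matrix $\tilde X/6$ with $\|\tilde X-X\|\le\zeta$.*

*Proof.* Let $K=(I+D^2)^{-1/2}$. On $\mathbb R^d\oplus\mathbb R^{Nd}\oplus\mathbb R^N$, consider
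$$M=\begin{pmatrix}I/\mu&0&0\\-C&K&0\\0&-R^TDK&I/\mu\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}\mu I&0&0\\\mu K^{-1}C&K^{-1}&0\\\mu X&\mu R^TD&\mu I\end{pmatrix}.$$
The formula for the inverse follows by multiplication from $X=\mu R^TDC$. By Eq. (10), $\|K^{-1}C\|^2=\|C^T(I+D^2)C\|\le2$ and $\|K^{-1}\|^2\le2\mu^2$. The squared norms of the blocks of $M^{-1}$ thus sum to at most $8\mu^2$, so $\|M^{-1}\|\le3\mu$.

The matrices $K$ and $DK$ are diagonal. Each of their entries lies in $[-1,1]$ and depends on one entry of $X$, so two queries and a controlled rotation encode either matrix. The maps $R$ and $C$ append uniform superpositions. Averaging over the five nonzero blocks therefore encodes $M/5$ with $O(1)$ queries.

Apply Theorem 4(a) with $\lambda=1/(15\mu)$ and error $\min\{\zeta/6,\lambda\}$. This encodes an approximation of $M^{-1}/(6\mu)$, whose bottom-left block is $X/6$. Selecting that block proves the lemma. ∎

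The next lemma has the query count of ACGN's tomography [5] and follows their method. What we add is the gate count without memory-access gates.

**Lemma 5.** *Let a circuit $U$ on $q$ qubits encode $v\in\mathbb C^d$. Let $0<\eta\le1/2$ and $t=\eta^{-1}\min\{\sqrt d,\eta^{-1}\}$. With probability at least $2/3$, one can estimate $\operatorname{Re}v$ to within $\eta$ in every coordinate, using $\tilde O(t)$ controlled calls to $U$ and $U^\dagger$ and $t\operatorname{poly}(q,\log t)$ further two-qubit gates.*

*Proof.* If $d\le\eta^{-2}$, let $J=[d]$. Otherwise, run $U$ and measure $\lceil\eta^{-2}\ln(10/\eta^2)\rceil$ times, and let $J$ be the set of indices seen with all ancillas zero. At most $\eta^{-2}$ indices have $|v_j|>\eta$, and each is missed with probability at most $\eta^2/10$. So $J$ contains all of them with probability at least $9/10$. We output zero outside $J$, and stop if $J$ is empty.

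Write $J=\{j_1<\dots<j_m\}$ and $g_l=\operatorname{Re}v_{j_l}$. In both cases, $m$ and $\sqrt m/\eta$ are $\tilde O(t)$. Let $n=\Theta(1/\eta)$ be a sufficiently large power of two. The state
$$n^{-m/2}\sum_{k\in\{0,\dots,n-1\}^m}e^{ik\cdot g}|k\rangle \tag{11}$$
is a product of $m$ phase-estimation states. Inverse Fourier transforms recover any given $g_l$ to within $\eta$ with probability at least $0.9$. This probability is at least $0.8$ if the state is prepared within distance $0.1$. The coordinatewise median of $O(\log(2m))$ runs is then correct in all coordinates with probability at least $9/10$.

It remains to prepare the state (11). Treat the register $|k\rangle$ and the list $J$ as tables. We encode $w_k=m^{-1/2}\sum_l(k_l/n)|j_l\rangle$ as follows. Prepare a uniform superposition over $l$, look up $k_l$, rotate an ancilla, and undo the look-up. Then look up $j_l$ and erase $l$ by binary search in $J$. This takes $O(\log(2m))$ look-ups.

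Composing the adjoint of this circuit with $U$ encodes the scalar $w_k^Tv$. Averaging the result with its adjoint encodes the Hermitian operator
$$H=\sum_k\frac{k\cdot g}{n\sqrt m}|k\rangle\langle k| .$$
Put $P=\lceil n\sqrt m\rceil$ and $\theta=n\sqrt m/P$. The state (11) is $(e^{i\theta H})^P$ applied to the uniform superposition. Encode each of the $P$ factors within error $1/(1000P)$ by Theorem 4(b), giving each its own ancillas. The inner product of the resulting state with the ideal one has real part at least $1-1/1000$, so their distance is below $0.1$.

These $P$ circuits are identical. They share only the tables, which they access only through look-ups. Operations of different circuits therefore commute, and we may run all $P$ circuits in step. There are $\operatorname{poly}(\log t)$ rounds of simultaneous look-ups, and by Theorem 5 each costs $(P+m)\operatorname{poly}(q,\log t)$ gates. Since $P+m=\tilde O(t)$, the stated bounds follow. ∎

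**Theorem 6.** *Suppose that $\rho(y)\le\rho$ for a known constant $\rho$. Then gate-efficient quantum algorithms solve LR-P with $\tilde O(T)$ queries and LR-Q with $\tilde O(\sigma\sqrt d\,\kappa/\epsilon)$ queries.*

*Proof.* **Algorithm:** Let $\zeta=c\epsilon/\kappa^2$ for a small constant $c>0$. Encode $y/\rho$ by preparing a uniform superposition over $i$ and rotating an ancilla to amplitude $\sqrt Ny_i/\rho$. Encode $\tilde X/6$ by Lemma 4. Since $\zeta\le c/\kappa$, its $d$ singular values are at least $\lambda=1/(12\kappa)$.

For LR-P, use Theorem 4(a) to encode $\tilde X^+/(4\kappa)$ within error $\zeta$. Multiplying by $y/\rho$ gives an encoding of a vector $v$. Apply Lemma 5 with $\eta=\epsilon/(8\rho\kappa)$, and multiply the result by $4\rho\kappa$.

For LR-Q, use the partial isometry of Theorem 4(a) in place of the pseudoinverse, obtaining a vector $v'$. Estimate $\|v'\|^2$ to within $\epsilon/(2\rho^2)$ by amplitude estimation [24], and multiply by $\rho^2$.

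**Correctness:** Both $X$ and $\tilde X$ have full column rank, and their pseudoinverses have norm at most $2\kappa$. For matrices of equal rank, $\|\tilde X^+-X^+\|\le2\|\tilde X^+\|\|X^+\|\|\tilde X-X\|$ [18], and this is $O(\kappa^2\zeta)$. Consequently
$$\|4\rho\kappa v-\hat\beta\|=O(\kappa^2\zeta),\qquad \rho^2\|v'\|^2=y^T\tilde X\tilde X^+y+O(\zeta)=\tau+O(\kappa^2\zeta).$$
For small $c$, both errors are at most $\epsilon/2$. The estimation step adds at most $\epsilon/2$, with probability at least $2/3$.

**Complexity:** One encoding of $v$ or $v'$ is gate-efficient, acts on polylogarithmically many qubits, and makes $O(\mu\kappa\log^2(\mu/\zeta))$ queries. It is used $\tilde O((\kappa/\epsilon)\min\{\sqrt d,\kappa/\epsilon\})$ times for LR-P and $O(1/\epsilon)$ times for LR-Q. ∎

## VII. Lower Bounds on the Complexity of Linear Regression

We reduce from counting several disjoint sets at once. For a single set, the following bound is due to Nayak and Wu [22]. Our proof is an averaged form of Ambainis' adversary argument [21].

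**Lemma 6.** *Let $k,w\ge1$ and $n\ge2k(w+1)$ be integers. Let $S_1,\dots,S_k\subseteq[n]$ be unknown disjoint sets with $|S_j|=w+b_j$, where $b\in\{0,1\}^k$. A query $(i,j)$ reveals whether $i\in S_j$. Suppose that a quantum algorithm, on every such input, outputs with probability at least $2/3$ a string $\tilde b$ that differs from $b$ in at most $k/12$ places. Then it makes $\Omega(k\sqrt{nw})$ queries.*

*Proof.* Let $\pi$ be the distribution in which $b$ is uniform and $S=(S_1,\dots,S_k)$ is uniform given $b$. Choose $j\in[k]$ uniformly, and draw $S$ from $\pi$ conditioned on $b_j=0$. Choose $i$ uniformly among the elements that lie in none of the sets, of which there are at least $n/2$. Form $S'$ by adding $i$ to $S_j$. The inputs $S$ and $S'$ differ only at $e=(i,j)$.

By symmetry, given $j$, the input $S'$ has distribution $\pi$ conditioned on $b_j=1$. Given $j$ and $S'$, the element $i$ is uniform in $S'_j$. Hence the joint probabilities satisfy
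$$\Pr[S,e]\le\frac{4\pi(S)}{kn},\qquad\Pr[S',e]\le\frac{2\pi(S')}{kw}. \tag{12}$$

Defer all measurements to the end. Let $\psi_S^t$ be the state after $t$ queries, and put $W_t=\mathbb E\langle\psi_S^t|\psi_{S'}^t\rangle$, so that $W_0=1$. Let $\Pi_e$ project onto the part of the state that is about to query $e$. The two oracles agree outside the range of $\Pi_e$. By the Cauchy–Schwarz inequality, Eq. (12) and $\sum_e\|\Pi_e\psi\|^2\le1$,
$$|W_{t+1}-W_t|\le2\,\mathbb E\big[\|\Pi_e\psi^t_S\|\,\|\Pi_e\psi^t_{S'}\|\big]\le2\sqrt{\frac4{kn}\cdot\frac2{kw}}\le\frac6{k\sqrt{nw}} .$$

For an input drawn from $\pi$ and a uniform $j$, we have $\Pr[\tilde b_j\ne b_j]\le1/3+1/12=5/12$. So the probability that $\tilde b_j=1$ is on average at least $1/6$ larger for $S'$ than for $S$. The trace distance $\xi$ between the two final states therefore has mean at least $1/6$. Their inner product has modulus $\sqrt{1-\xi^2}\le1-\xi^2/2$, so the final value of $|W_t|$ is at most $1-1/72$. The number of queries is thus at least $k\sqrt{nw}/432$. ∎

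**Theorem 7.** *Let $d\ge2$, $\kappa\ge2$, $\sigma\ge4$ and $N\ge\sigma^2d\kappa^3/\epsilon$. The following bounds hold even under the additional promises $\rho(y)\le3$ and $\tau\ge2/3$.*

*(a) If $\epsilon\le\kappa/20$, then LR-P requires $\Omega(T)$ queries.*

*(b) If $\epsilon\le\kappa/60$, then achieving $\|\beta-\hat\beta\|\le\epsilon$ with probability $2/3$ requires $\Omega(\sigma d^{1.5}\kappa^2/\epsilon)$ queries.*

*(c) If $\epsilon\le1/20$, then LR-Q requires $\Omega(\sigma\sqrt d\,\kappa/\epsilon)$ queries.*

*Proof.* Let $1\le k\le d/2$ and $1\le w\le\kappa/\epsilon$ be integers to be chosen later, and put $n=\lfloor\sigma^2\kappa^2dw/3\rfloor$. Then $n\ge21dw\ge2k(w+1)$ and $N\ge3n$. Put
$$n_1=\lfloor N/(3k)\rfloor,\qquad n_2=\lfloor N/(3d)\rfloor,\qquad n_3=\lfloor N/(3n)\rfloor .$$
Each of these is at least half of its unrounded value. From an input of Lemma 6, we build a data set with three kinds of rows.

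1. For each $j\le k$, there are $n_1$ rows with entry $1/(\kappa\sqrt{n_1})$ in column $j$ and response $1/\sqrt{kn_1}$.
2. For each $j>k$, there are $n_2$ rows with entry $1/\sqrt{n_2}$ in column $j$.
3. For each $i\in[n]$, there are $n_3$ rows. If $i\in S_j$, they have entry $1/(2\kappa\sqrt{wn_3})$ in column $j$.

All other entries and responses are zero, and zero rows bring the total to $N$. The vector $y$ does not depend on the sets, and a query to $X$ costs at most two queries to the sets.

Every row has at most one nonzero entry, so $G=X^TX$ is diagonal. For $j>k$ we have $G_{jj}=1$ and $(X^Ty)_j=0$. For $j\le k$ we have
$$G_{jj}=\frac{5w+b_j}{4w\kappa^2}\in[\kappa^{-2},1],\qquad(X^Ty)_j=\frac1{\kappa\sqrt k}.$$
It follows that
$$\hat\beta_j=\frac\kappa{\sqrt k}\cdot\frac{4w}{5w+b_j}\quad(j\le k),\qquad\tau=\frac1k\sum_{j\le k}\frac{4w}{5w+b_j}\ge\frac23. \tag{13}$$

We check the remaining promises. We have $\|y\|=1$ and $\rho(y)^2=N/(kn_1)\le6$. Rows of the first two kinds satisfy $N\|x_i\|^2\le6d$. Rows of the third kind satisfy $N\|x_i\|^2\le3n/(2w\kappa^2)\le\sigma^2d/2$. Since $\|X\|_F^2\ge d-k\ge d/2$, we get $\sigma(X)^2\le\max\{12,\sigma^2\}=\sigma^2$.

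The two possible values of $4w/(5w+b_j)$ differ by $4/(5(5w+1))>1/(8w)$. So the two possible values of $\hat\beta_j$ differ by more than $h=\kappa/(8w\sqrt k)$. We decode $b_j$ by rounding an estimate to the nearer possible value. By Lemma 6, recovering all but $k/12$ of the bits requires
$$\Omega(k\sqrt{nw})=\Omega\big(\sigma\sqrt d\,\kappa\cdot kw\big) \tag{14}$$
queries. It remains to choose $k$ and $w$.

(a) Put $a=\kappa/(20\epsilon)\ge1$, $k=\min\{\lfloor d/2\rfloor,\lfloor a^2\rfloor\}$ and $w=\lfloor a/\sqrt k\rfloor$. Then $h>2\epsilon$, so a solution of LR-P reveals all of $b$. Also $kw\ge a\sqrt k/2=\Omega(a\min\{\sqrt d,a\})$, so the bound (14) is $\Omega(T)$.

(b) Put $k=\lfloor d/2\rfloor$ and $w=\lfloor\kappa/(60\epsilon)\rfloor$. Each wrongly decoded bit contributes at least $h^2/4$ to $\|\beta-\hat\beta\|^2$. The number of such bits is therefore at most $4\epsilon^2/h^2\le256k/3600<k/12$. Eq. (14) gives the claim.

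(c) Put $k=1$ and $w=\lfloor1/(20\epsilon)\rfloor$. By Eq. (13), the two possible values of $\tau$ differ by more than $2\epsilon$. So a solution of LR-Q reveals $b_1$, and Eq. (14) gives the claim. ∎

Theorem 7 matches Theorems 2 and 3 up to constant factors. For $4\le\sigma\le100$, its instances satisfy every promise of Ref. [1], so it also settles the problems as posed there.

For $\epsilon\le\kappa/20$, the choice $k=1$, $w=\lfloor\kappa/(20\epsilon)\rfloor$ shows that even a single parameter requires $\Omega(\sigma\sqrt d\kappa^2/\epsilon)$ queries. Wang asked whether variable-time amplitude amplification, which makes the cost of preparing the solution state nearly linear in $\kappa$, also helps to estimate one entry. Our bounds show that the exponent of $\kappa$ for that task drops from $3$ to $2$, and that no method can lower it further.

## VIII. Discussion

We have determined the query complexity of computing a least-squares fit, and of estimating its quality, as a joint function of $d$, $\kappa$, $\sigma$ and $\epsilon$. Three questions remain.

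First, the lower bounds assume $N\ge\sigma^2d\kappa^3/\epsilon$. Some such condition is necessary, because $N(d+1)$ queries read the whole input. For smaller $N$ the row sampling methods of Refs. [10–13] become competitive, and we have not determined the exact tradeoff.

Second, Theorems 2 and 3 bound queries only. The gate-efficient algorithms of Theorem 6 lose logarithmic factors and assume a balanced response vector. We do not know whether one algorithm can have the advantages of both.

Third, the hard instances of Theorem 7 have balanced rows, but a few of those rows carry a constant fraction of the weight of a small column. It would be useful to know the exact complexity when the leverage scores are balanced as well, since such instances are then excluded.
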